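# Seeing Every Negative Instance Does Not Make Multiple-Instance Learning Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Doran and Ray showed that instance concepts can be learned from multiple-instance (MI) data when every negative instance is observed in negative bags with probability at least $\gamma>0$. They conjectured that the computational hardness of MI learning is tied to the absence of such a $\gamma$. We show that, for statistical query algorithms, the assumption has no computational value. For every concept class with a mild closure property, including rectangles and halfspaces, an algorithm that classifies or ranks instances in time $T$ when $\gamma>0$ can be converted into one that assumes nothing about the bags and runs in time polynomial in $T$, at polynomially related parameters. In particular, any running time achieved for rectangles carries over to distribution-free learning of DNF. In the language of label noise, one-sided semi-random noise is as hard as one-sided adversarial noise. For unrestricted algorithms, we prove that both classes are hard for every fixed $\gamma<1$ under learning-with-errors assumptions. For halfspaces in dimension $d$, exponential hardness of that problem rules out time $2^{o(\sqrt d)}$.

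## Introduction

A multiple-instance (MI) learner receives labels for *bags* of instances and never for the instances themselves (Dietterich, Lathrop, and Lozano-Pérez 1997). In drug activity prediction, for example, an assay reports whether a molecule binds to a target, but does not say which of its conformations is responsible. A negative result clears every conformation, while a positive result is ambiguous. The original approach was to search for an axis-parallel rectangle (APR) that meets every positive bag and avoids every negative one.

Two early results frame the complexity of this task. If all bags draw their instances independently from one distribution, then every class learnable with statistical queries is efficiently learnable from bags (Blum and Kalai 1998). If bags are arbitrary, then learning APRs is at least as hard as learning DNF formulas (Auer, Long, and Srinivasan 1998). Real data rarely satisfies the first assumption, so one would like a weaker assumption that still avoids the second result.

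Doran and Ray (2014) proposed a candidate. They let each bag be its own distribution, and required only that each negative instance be observed in a negative bag at least a $\gamma$ fraction of the time. We call this condition *coverage*. They proved that it makes instance concepts learnable from polynomially many examples, under both accuracy and area under the ROC curve (AUC). They also noticed that the known hardness reductions violate it. This led them to conjecture that the hardness of MI learning is tied to the failure of coverage, although they allowed that their own learning rule might be intractable for some classes.

In this work, we determine how much computation coverage can save a statistical query algorithm: up to polynomial changes, none. We convert any such algorithm that relies on coverage into one that does not. The conversion is explicit and applies at every running time. This matters for APRs, whose complexity is unknown. A superpolynomial lower bound would leave open that coverage lowers the cost from $2^{d^{\Omega(1)}}$ to quasi-polynomial. Our theorem shows that a quasi-polynomial algorithm under coverage would also learn DNF in quasi-polynomial time.

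We then consider algorithms that use their examples in arbitrary ways. For these we do not obtain an equivalence, but we prove cryptographic hardness for both APRs and halfspaces, with $\gamma$ as close to 1 as we like.

## Bags, Coverage, and Statistical Learners

Let $\mathcal X_n$ be a set of instances encoded with $\mathsf{poly}(n)$ bits, and let $\mathcal F_n$ be a class of concepts over $\mathcal X_n$. For geometric classes, $n$ bounds the dimension and the number of bits per coordinate. We identify sets with their indicator functions.

In the model of Doran and Ray, an example is produced by drawing a bag, drawing an instance $x$ from it, and attaching the bag's label $Y$. The result is described by the distribution $D$ of $x$ and the function $c(x)=\Pr(Y=1\mid x)$. We call $(D,c)$ a *source* and write $m=\Pr(Y=1)$. Conditions on $c$ are imposed only on the support of $D$.

**Definition 1** (Coverage). *A source is* one-sided *for $f$ if $c(x)=1$ for all $x\in f$. It has* coverage $\gamma$ *for $f$ if, in addition, $c(x)\le 1-\gamma$ for all $x\notin f$.*

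Every process in Doran and Ray's family $\text{MI-GEN}(D,f,\gamma)$ gives a source with coverage $\gamma$. Conversely, every such source with $D(f)>0$ and $m<1$ comes from a process with two bags, namely the laws $B_+$ and $B_-$ of $x$ given $Y=1$ and $Y=0$.

Drawing several instances per bag does not help in the worst case. The same source arises from negative bags $\delta_x$ with $x\sim B_-$ and positive bags $(1-\theta)\delta_x+\theta B_+$ with $x\sim B_+$, where $\delta_x$ is a point mass. For tiny $\theta>0$, further draws from a bag almost always repeat the first.

We use a generous version of the statistical query model (Kearns 1998). It allows free unlabeled data and queries that examine several labels jointly.

**Definition 2** (Statistical learner). *A* statistical learner of cost $T$ *is a randomized algorithm that runs in time $T$ and outputs a circuit. It may draw unlabeled instances from $D$. It may also submit a Boolean circuit $\psi$ that takes $k\le\log_2T$ labeled examples. It then receives an arbitrary number within $1/T$ of the expectation of $\psi$ on $k$ independent examples. It must succeed with probability at least $2/3$.*

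We compare three tasks.

**Definition 3** (Learning tasks).

1. Classification with coverage. *Given $\gamma$, $\epsilon$, and a source with coverage $\gamma$ for some $f\in\mathcal F_n$, output a set $h$ with $D(h\triangle f)\le\epsilon$.*
2. Ranking with coverage. *Given also a number $0<p\le\min\{D(f),1-D(f)\}$, output a real-valued $h$ with $\Pr(h(x_-)<h(x_+))\ge1-\epsilon$. Here $x_-$ and $x_+$ are independent negative and positive instances.*
3. Learning without coverage. *Given $\epsilon$ and an arbitrary source, output a set $h$ such that $\Pr(x\in h,\,Y=0)\le\epsilon$, and such that $D(f\setminus h)\le\epsilon$ for every $f\in\mathcal F_n$ for which the source is one-sided.*

The first two tasks correspond to those of Doran and Ray. The third is their counterpart for $\gamma=0$, where the target need not be identifiable. It asks the learner to include the instances of every possible target while excluding those seen in negative bags. It is a form of positive reliable learning (Kalai, Kanade, and Mansour 2012).

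Two implications are immediate. A solution to the third task with error $\epsilon\gamma/2$ solves the first with error $\epsilon$, because coverage gives $\gamma D(h\setminus f)\le\Pr(x\in h,Y=0)$. A solution to the first with error $\epsilon p$ solves the second with error $\epsilon$, because a pair is misranked only if one of its members is misclassified. The next section closes the cycle.

## Learning Instance Concepts Without Coverage

Our reduction treats a pair of instances as a single instance, so the class must be able to express that both members of a pair are positive. It is enough to express this one piece of a concept at a time.

**Definition 4** (Closure under pairing). *A class $\mathcal F$ is* closed under pairing *if there are polynomials $M,N$ and a polynomial-time map $\Phi:\mathcal X_n\times\mathcal X_n\to\mathcal X_{N(n)}$ with the following property. Every $f\in\mathcal F_n$ is a union of at most $M(n)$ sets $g$, called* pieces, *each satisfying $g\times g=\Phi^{-1}(f_g)$ for some $f_g\in\mathcal F_{N(n)}$.*

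A product of two rectangles is a rectangle. Hence APRs and conjunctions are closed under pairing, with $M=1$ and $N=2n$. We treat halfspaces in the next section.

**Theorem 1.** *Let $\mathcal F$ be closed under pairing. Given $\epsilon\in(0,1)$, put $\alpha=\epsilon/4$ and $p=(\alpha/M(n))^2$. Suppose a statistical learner of cost $T$ ranks $\mathcal F_{N(n)}$ with coverage $\alpha/2$, balance parameter $p$, and error $\alpha p/4$. Then a statistical learner of cost $\mathsf{poly}(T,n,1/\epsilon)$ learns $\mathcal F_n$ without coverage to error $\epsilon$, using only queries with $k=1$. Consequently, the three tasks of Definition 3 have the same cost, up to polynomial changes in the cost and the parameters.*

To create coverage, we must sometimes give the label 0 to negative instances that never receive it, without knowing which instances these are. Consider the following rule for labeling a pair. Choose one member at random to be a *switch*. If the switch is positive, the pair receives the bag label of the other member. Otherwise it receives an independent coin flip with bias $m$. Every negative pair contains a negative member, so every negative pair sometimes receives the label 0.

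We cannot carry out this rule, since it depends on the unknown concept. We therefore answer the ranker's queries as though *all* labels were coin flips. If an answer is noticeably wrong, then fixing all but one instance in that query gives a test correlated with the original bag labels. If no answer is wrong, then the ranker succeeds, and its output gives such a test.

To make this precise, for $u:\mathcal X_n\to\{0,1\}$ let
$$\operatorname{cov}(u)=\mathrm E_{x\sim D}\big[u(x)(c(x)-m)\big].$$
Suppose a predicate $\psi$ takes several instances and possibly some labels. A *random section* of $\psi$ is obtained by setting the labels uniformly at random, leaving one uniformly chosen instance position free, and filling the others with independent draws from $D$. Let $\Gamma(\psi)$ be the expectation of $|\operatorname{cov}(u)|$ over a random section $u$ of $\psi$.

**Lemma 1** (Pairing). *Let $(D,c)$ be one-sided for $g$, and define*
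$$c'(x,x')=m+\tfrac12\,g(x)\big(c(x')-m\big)+\tfrac12\,g(x')\big(c(x)-m\big).\tag{1}$$

1. *The source $(D^2,c')$ has coverage $(1-m)/2$ for $g\times g$.*
2. *Every predicate $\phi$ on pairs satisfies $|\mathrm E_{D^2}[\phi\cdot(c'-m)]|\le\Gamma(\phi)$.*
3. *For every predicate $\psi$ on $k$ labeled pairs, its expectations under the sources $(D^2,c')$ and $(D^2,m)$ differ by at most $k2^k\,\Gamma(\psi)$.*

*Proof.* The value $c'(x,x')$ is the average of
$$g(x)c(x')+(1-g(x))m\qquad\text{and}\qquad g(x')c(x)+(1-g(x'))m.$$
Both numbers lie in $[0,1]$. On $g\times g$ both equal 1, and elsewhere at least one equals $m$. This proves the first claim.

The first nonconstant term of Equation 1 contributes
$$\tfrac12\,\mathrm E_x\big[g(x)\operatorname{cov}(\phi(x,\cdot))\big]$$
to $\mathrm E[\phi\cdot(c'-m)]$. Its absolute value is at most $\frac12\mathrm E_x|\operatorname{cov}(\phi(x,\cdot))|$. Adding the symmetric bound for the other term proves the second claim.

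For the third, change the label distribution of the pairs $z_1,\dots,z_k$ from $m$ to $c'$, one pair at a time. At step $j$, condition on the other pairs $z_{-j}$. For $y\in\{0,1\}^k$, let $\phi_{j,y}$ be $\psi$ viewed as a function of $z_j$, with the labels fixed to $y$. The conditional change in expectation is
$$\sum_{y\in\{0,1\}^k}\pm\Pr(y_{-j}\mid z_{-j})\;\mathrm E_{z_j}\big[\phi_{j,y}\cdot(c'-m)\big].$$
By the second claim, its absolute value is at most $\sum_y\Gamma(\phi_{j,y})$. Averaging over $z_{-j}$ and summing over $j$ gives $k2^k\Gamma(\psi)$. □

The quantity $\Gamma$ does not involve the unknown set $g$, and random sections can be generated from unlabeled data. This allows us to use the ranker algorithmically.

**Lemma 2** (Finding a correlated test). *Under the hypothesis of Theorem 1, let $\sigma=\alpha p^2/(32T^4)$. There is a statistical algorithm of cost $\mathsf{poly}(T,n,1/\epsilon)$, making a single query with $k=1$, that outputs a circuit $u$ with the following guarantee. If $m\le1-\alpha$ and the source is one-sided for some $f\in\mathcal F_n$ with $D(f)\ge\alpha$, then $\Pr(|\operatorname{cov}(u)|\ge\sigma)\ge\sigma$.*

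*Proof.* We regard the ranker's queries and output as functions of pairs by composing them with $\Phi$. The algorithm has four steps.

1. Obtain $\hat m\in[0,1]$ within $1/(4T^2)$ of $m$.
2. Run the ranker for at most $T$ steps. Supply unlabeled instances $\Phi(x,x')$ with $(x,x')\sim D^2$. Answer each query by its empirical mean on fresh pairs carrying independent $\text{Bernoulli}(\hat m)$ labels. Use $O(T^2\log T)$ trials per query, so that with probability at least $5/6$ all empirical means are within $1/(4T)$ of their expectations.
3. Let $h$ be the output, or a constant if there is none. Draw $z_0\sim D^2$ and let $H=\{z:h(z)\ge h(z_0)\}$.
4. Choose uniformly from the list consisting of the queries and $H$. Output a random section of the chosen predicate.

Assume the conditions of the lemma. Some piece $g$ of $f$ has $D(g)\ge\alpha/M(n)$, and one-sidedness gives $D(g)\le m\le1-\alpha$. Thus $G=g\times g$ has mass $\pi\in[p,1-p]$ under $D^2$. By Lemma 1, $(D^2,c')$ has coverage $\alpha/2$ for $G$. Each fiber of $\Phi$ lies inside $G$ or outside it, so the image of this source has coverage $\alpha/2$ for $f_g$. It is therefore a legal input for the ranker, and the unlabeled instances we supply have the correct distribution.

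Suppose the empirical means are accurate. Replacing $\hat m$ by $m$ changes an expectation by at most $k/(4T^2)\le1/(4T)$. Each answer is then within $1/(2T)$ of the query's expectation under $(D^2,m)$. Since $k2^k\le T^2$, Lemma 1 shows that the answer to $\psi$ is valid for $(D^2,c')$ unless $\Gamma(\psi)>1/(2T^3)$.

For the analysis, consider an oracle that gives our answer when it is valid and the exact answer otherwise. With this oracle the ranker succeeds with probability at least $2/3$. Its run agrees with ours until we give an invalid answer. Hence, with probability at least $2/3-1/6=1/2$, our run satisfies one of the following:

- some query $\psi$ has $\Gamma(\psi)>1/(2T^3)$; or
- $h$ has AUC at least $1-\alpha p/4$ for $G$.

In the second case, condition on $z_0\in G$. By symmetry between two positive pairs, the expected mass of $H\cap G$ is at least $\pi/2$. By the AUC guarantee, the expected mass of $H\setminus G$ is at most $\alpha p/4$. We have $c'-m\ge\alpha$ on $G$ and $c'-m\ge-1$ elsewhere. The second claim of Lemma 1 gives
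$$\mathrm E\big[\Gamma(H)\mid z_0\in G\big]\ge\frac{\alpha\pi}2-\frac{\alpha p}4\ge\frac{\alpha p}4 .$$
Removing the conditioning gives $\mathrm E_{z_0}\Gamma(H)\ge\alpha p^2/4$.

In either case, the largest value of $\Gamma$ on the list has conditional expectation at least $\alpha p^2/(4T^3)$. The list has at most $2T$ entries, so
$$\mathrm E|\operatorname{cov}(u)|\ge\frac12\cdot\frac{\alpha p^2}{4T^3}\cdot\frac1{2T}=2\sigma .$$
The conclusion follows because $|\operatorname{cov}(u)|\le1$. □

It remains to combine such tests. We use the potential argument of branching-program boosting and multicalibration (Mansour and McAllester 2002; Hébert-Johnson et al. 2018). It suits our purpose because it conditions only on the instance, which preserves one-sidedness and access to unlabeled data.

*Proof of Theorem 1.* Let $K=\lceil3/\sigma\rceil$, $\lambda=1/K$, and $\beta=\alpha/(2K+2)$. We maintain a predictor $v:\mathcal X_n\to\{0,\lambda,\dots,1\}$, initially zero, and call its level sets *cells*. Each round proceeds as follows.

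1. Estimate the mass of each cell within $\beta/2$, and call a cell *heavy* if its estimate is at least $3\beta/2$. Heavy cells have mass at least $\beta$. The others have total mass at most $\alpha$.
2. For each heavy cell $A$, with value $t$, run Lemma 2 independently $R$ times on the source conditioned on $A$. For $S=A$, and for $S=A\cap u$ and $S=A\setminus u$ for each output $u$, estimate within $\lambda$ the quantity
$$\Delta(S)=\mathrm E\big[(Y-t)\,S(x)\mid x\in A\big].$$
3. If some estimate has absolute value at least $2\lambda$, change $v$ on that one set $S$ by $\lambda$ in the direction of the estimate, and begin a new round. Otherwise output $h=\{x:v(x)\ge1-2\alpha\}$.

An update has $|\Delta(S)|\ge\lambda$ and moves in the direction of $\Delta(S)$. In particular, $v$ stays in $[0,1]$. The update reduces $\mathrm E(Y-v)^2$ by at least
$$D(A)\big(2\lambda|\Delta(S)|-\lambda^2\big)\ge\beta\lambda^2 .$$
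There are therefore at most $J=1+1/(\beta\lambda^2)$ rounds. Take $R=\lceil\sigma^{-1}\ln(10J(K+1))\rceil$. With probability at least $9/10$, whenever a heavy cell satisfies the conditions of Lemma 2, one of its $R$ tests has conditional covariance at least $\sigma$ in absolute value. Assume this event.

In the last round, every examined set has $|\Delta(S)|<3\lambda\le\sigma\le\alpha$. On a heavy cell $A$, the mean label is thus within $\alpha$ of $t$. Also, writing $\bar u=D(u\mid A)$, the conditional covariance of each test is
$$(1-\bar u)\,\Delta(A\cap u)-\bar u\,\Delta(A\setminus u),$$
which has absolute value less than $\sigma$. So no heavy cell satisfies the conditions of Lemma 2.

A heavy cell outside $h$ has mean label at most $1-\alpha$. It must therefore have $D(f\mid A)<\alpha$ for every $f\in\mathcal F_n$ for which the source is one-sided. Adding the cells that are not heavy gives $D(f\setminus h)\le2\alpha$. A heavy cell inside $h$ has mean label at least $1-3\alpha$, so $\Pr(x\in h,Y=0)\le4\alpha=\epsilon$.

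Each round adds one test and one update rule to the circuit for $v$, so the circuit has polynomial size. A conditional query is a ratio of ordinary queries with denominator at least $\beta$. Conditional instances come from rejection sampling, which we can truncate after polynomially many attempts with total failure probability at most $1/10$. The cost is $\mathsf{poly}(T,n,1/\epsilon)$. □

Closure was used only to return to the original class. For *every* class, the proof shows that ranking products $f\times f$ with coverage is at least as hard as learning the class without coverage.

## Consequences for Rectangles and Halfspaces

We first check that Theorem 1 applies to the other class common in MI learning. The decomposition below is due to Hansen and Podolskii (2010). We include its short proof.

**Proposition 1.** *Halfspaces are closed under pairing.*

*Proof.* Write an instance as $b$ bits, one of which is the constant 1. A halfspace then has the form $f=\{x:\sum_iW_ix_i\ge0\}$. We may take the weights to be integers with $|W_i|<2^\ell$, where $\ell=O(b\log b)$ (Muroga, Toda, and Takasu 1961). Let $L_j(x)=\sum_i\lfloor W_i/2^j\rfloor x_i$. Then
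$$L_0\ge2^jL_j,\qquad L_j\le2L_{j+1}+b,\qquad L_\ell\le0 .$$
By the first inequality, $L_j(x)\ge0$ implies $x\in f$. By the other two, if $x\in f$ and $j\le\ell$ is the largest index with $L_j(x)\ge0$, then $L_j(x)\le b$. Thus $f$ is the union of the pieces $g=\{L_j=t\}$ for $0\le j\le\ell$ and $0\le t\le b$. Finally,
$$g\times g=\big\{(x,x'):(L_j(x)-t)^2+(L_j(x')-t)^2\le0\big\}$$
is a halfspace in the monomials of degree at most two, which we take as $\Phi$. □

Next we recover the problems that coverage was meant to avoid.

**Corollary 1.** *Let $\mathcal F$ be closed under pairing. A statistical learner that classifies or ranks $\mathcal F$ with coverage yields statistical learners, with the overhead of Theorem 1, for:*

1. *bag concepts, under an arbitrary distribution over bags $(x_1,\dots,x_r)$ labeled by $\max_jf(x_j)$;*
2. *unions of $r$ concepts from $\mathcal F$, under an arbitrary instance distribution.*

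*In both cases the theorem is invoked with error $\epsilon/(2r)$.*

*Proof.* For bags, give a uniformly chosen member its bag's label. This source is one-sided for $f$. The prediction $\max_jh(x_j)$ errs with probability at most $r\Pr(x\in h,Y=0)+rD(f\setminus h)\le\epsilon$.

For a union, the noise-free source is one-sided for each constituent $f_i$. The error of $h$ is at most $\Pr(x\in h,Y=0)+\sum_iD(f_i\setminus h)\le\epsilon$. □

For rectangles, the reduction only doubles the dimension, so it preserves the exponent of the running time.

**Corollary 2.** *Let $a\ge0$. Suppose a statistical learner classifies APRs over $\{0,1\}^d$ with coverage at cost $\exp(d^a\,\mathsf{polylog}(d/\epsilon\gamma))$. Then $r$-term DNF formulas are PAC-learnable, under every distribution, in time $\exp(d^a\,\mathsf{polylog}(dr/\epsilon))$.*

*Proof.* APRs over $\{0,1\}^d$ are conjunctions. Apply the second part of Corollary 1 with $M=1$ and $N=2d$. □

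Any $a<1/3$ would improve on the DNF algorithm of Klivans and Servedio (2004). The case $a=0$ would give quasi-polynomial time.

Lower bounds transfer as well. Learning a class that contains $W$ distinct parities under the uniform distribution has cost $W^{\Omega(1)}$ for queries with $k=1$ (Blum et al. 1994). A parity of $\log_2 d$ out of $d$ variables is a union of at most $d$ conjunctions. Any parity on $n$ variables is a union of at most $n$ sets $\{\sum_{i\in S}x_i=t\}$, each a halfspace in the monomials of degree at most two. By Corollary 1, classification and ranking with coverage therefore have cost $d^{\Omega(\log d)}$ for APRs and $2^{d^{\Omega(1)}}$ for halfspaces, at inverse-polynomial parameters. These bounds are unconditional.

One might hope that very high coverage, such as $\gamma=0.99$, escapes these conclusions. In Kearns's basic model it does not.

**Proposition 2.** *Fix $\gamma_0<1$. Suppose a learner that uses only queries with $k=1$, and no unlabeled instances, classifies with coverage $\gamma_0$ at cost $T(n,\epsilon)$. Then classification with any coverage $\gamma>0$ has cost $\mathsf{poly}(T(n,\kappa\epsilon),1/\kappa)$, where $\kappa=\gamma(1-\gamma_0)$.*

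*Proof.* Give weight $\kappa$ to examples with $Y=1$ and weight 1 to the others, and normalize. The new label probability is $\kappa c/(\kappa c+1-c)$. It equals 1 on $f$ and is at most $\kappa/\gamma=1-\gamma_0$ elsewhere. The new instance distribution is pointwise at least $\kappa D$, so error $\kappa\epsilon$ under it implies error $\epsilon$ under $D$. Each new query is a ratio of expectations under the old source, with denominator at least $\kappa$. □

## Relation to Previous Work

Doran and Ray (2014; 2016) study how many examples are needed under coverage, building on the analysis of one-sided noise by Simon (2012). Those guarantees are unaffected by our results, since coverage remains what makes the instance concept identifiable. Corollary 2 shows that the conclusion of Auer, Long, and Srinivasan (1998) survives under coverage for statistical learners, although their reduction does not. Sabato and Tishby (2012) learn from arbitrary bags given a supervised learner with an agnostic-type guarantee. Corollary 1 needs only a statistical learner for bounded one-sided noise.

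There is no conflict with Blum and Kalai (1998), whose algorithm needs $c$ to be *constant* on negative instances. Equation 1 produces a rate that is bounded but varies. For statistical learners, the computational boundary thus lies between constant and bounded rates, and dropping the bound adds no further difficulty.

For $\gamma>1/2$, coverage is the one-sided case of Massart noise, also studied by Sloan (1988). Halfspaces can be learned efficiently to an error close to the noise bound (Diakonikolas, Gouleakis, and Tzamos 2019), which does not recover the target. Chen et al. (2020) proved a superpolynomial statistical query lower bound for reaching optimal error, using a construction of Feldman (2011). Diakonikolas and Kane (2022) and Nasser and Tiegel (2022) proved quasi-polynomial bounds even for constant error. The noise in the latter construction is one-sided, so it already rules out polynomial statistical query learners for halfspaces under coverage. Diakonikolas et al. (2022) obtained quasi-polynomial hardness for arbitrary algorithms from subexponential hardness of learning with errors (LWE).

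Each of these lower bounds constructs a particular hard distribution. Theorem 1 instead transfers the hardness of every source with one-sided adversarial noise, the setting of reliable learning (Kalai, Kanade, and Mansour 2012; Kanade and Thaler 2014). We know of no earlier reduction in this direction. Two of its ingredients are standard: answering queries as though labels were uninformative (Kearns 1998; Blum et al. 1994), and fixing all but one argument of a query (Blum, Kalai, and Wasserman 2003). The new ingredient is the source in Equation 1.

## Hardness for Unrestricted Learners

Our reduction cannot supply labeled examples from Equation 1, so it leaves open whether a non-statistical algorithm could run in polynomial time under coverage. We now exclude this under LWE (Regev 2009).

**Definition 5** (LWE). *Let $B\ge1$ be an integer and $q$ a prime with $n^2B\le q\le\mathsf{poly}(n)$. We receive independent samples $(a,b)$, with $a$ uniform in $\mathbb Z_q^n$. In the* uniform case, *$b$ is uniform and independent of $a$. In the* planted case, *$b=\langle a,s\rangle+e \bmod q$, where $s\in\mathbb Z^n$ is fixed, $|s_i|\le B$, and $e$ is independent of $a$ with $|e|\le B$. The problem is to distinguish the cases with constant advantage.*

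Standard LWE with Gaussian errors of width $O(\sqrt n)$ reduces to this form with $B=n$, for algorithms that use $2^{o(n)}$ samples. The secret may be drawn from the error distribution (Applebaum et al. 2009), and an error exceeds $n$ in absolute value with probability $2^{-\Omega(n)}$. No algorithm running in time $2^{o(n)}$ is known.

**Theorem 2.** *Fix $\gamma<1$. Consider any algorithm that receives labeled examples and classifies with coverage $\gamma$, in dimension $d$ and time $T(d,\epsilon)$, outputting an arbitrary circuit.*

1. *If it learns halfspaces over points with $O(\log d)$-bit integer coordinates, then LWE is solvable in time $\mathsf{poly}(n)\cdot T\big(O(n^2),1/\mathsf{poly}(n)\big)$.*
2. *If it learns APRs over $\{0,1\}^d$, then LWE is solvable in time $q^{O(\sqrt n)}\cdot T\big(q^{O(\sqrt n)},q^{-O(\sqrt n)}\big)$.*

Thus polynomial hardness of LWE excludes a polynomial-time learner for halfspaces, and exponential hardness excludes time $2^{o(\sqrt d)}\mathsf{poly}(1/\epsilon)$. Compared with Diakonikolas et al. (2022), this gives a much larger time bound, or needs a weaker assumption, but concerns inverse-polynomial rather than constant error. A polynomial-time learner for APRs would solve LWE in time $2^{O(\sqrt n\log n)}$.

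The proof creates coverage with a random multiplier that is hidden from the learner. Multiplication fixes zero and scatters every other value. We combine this with modulus switching (Brakerski and Vaikuntanathan 2011), a quadratic embedding (Klivans and Sherstov 2009), and a blockwise encoding of the kind used by Bangachev et al. (2024) and Vardi (2026).

*Proof.* Let $\eta=1-\gamma$ and $\rho=\eta/20$, and let $n$ be large. Write $\|\cdot\|$ for the distance to the nearest integer.

We will map LWE samples to examples so that, in the uniform case, $c\le1/2$ everywhere. In the planted case, the source will have coverage $\gamma$ for a concept $f$ of mass at least a known $\pi$. Given such a map, run the learner with $\epsilon=\pi/4$. In the uniform case, every $h$ has $\mathrm E[h(x)(Y-\frac12)]\le0$. In the planted case, a successful run has
$$\mathrm E\big[h(x)(Y-\tfrac12)\big]\ge\tfrac12\big(D(f)-D(h\triangle f)\big)\ge\tfrac38\pi .$$
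Estimating this quantity within $\pi/8$ on fresh examples distinguishes the cases.

*Halfspaces.* Set $P=17n^2B$, $L=8nP$, and $U=nBL$, so that $2U<P^2$. Fix $\lceil4/\eta\rceil$ distinct primes in $[P,2P]$ and an integer $t\in[-U,U]$. Transform each sample $(a,b)$, with entries in $\{0,\dots,q-1\}$, as follows.

1. Choose one of the primes $Q$ uniformly, and choose $w$ uniformly from $\{1,\dots,Q-1\}$.
2. Let $a_i'=\lfloor(Qa_i+r_i)/q\rfloor$, with independent uniform $r_i\in\{0,\dots,Q-1\}$.
3. Choose $x_i$ uniformly among the integers in $\{0,\dots,L-1\}$ satisfying $wx_i\equiv a_i'\pmod Q$.
4. Output the monomials of $x$ of degree one and two. Set $Y=1$ if and only if $\|b/q-wt/Q\|\le\rho$.

In the uniform case, $c\le2\rho+1/q\le1/2$.

In the planted case, let $f=\{x:(\langle x,s\rangle-t)^2\le0\}$, a halfspace in these monomials. We have $|a_i/q-a_i'/Q|\le\max\{1/q,1/Q\}\le1/(n^2B)$. Therefore
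$$\frac bq-\frac{wt}Q\equiv\frac{w(\langle x,s\rangle-t)}Q+\xi\pmod1,\qquad|\xi|\le\frac1n+\frac1{n^2}\le\rho .$$
In particular, $Y=1$ on $f$.

Fix $x\notin f$ and let $z=\langle x,s\rangle-t$. Then $Y=1$ requires $\|wz/Q\|\le2\rho$. Since $0<|z|<P^2$, at most one of our primes divides $z$. For each other prime, $wz$ is uniform over the nonzero residues, and the requirement holds with probability at most $4\rho Q/(Q-1)\le5\rho$. Under the prior distribution of $(Q,w)$, it therefore holds with probability at most $\eta/4+5\rho=\eta/2$.

We must still condition on $x$. Given $(Q,w)$, the number $Qa_i+r_i$ is uniform on $\{0,\dots,Qq-1\}$, so the $a_i'$ are independent and uniform modulo $Q$. Each value of $x_i$ then has probability between $1/(L+2P)$ and $1/(L-2P)$. The likelihoods of $x$ under any two choices of $(Q,w)$ differ by a factor of at most
$$\left(\frac{4n+1}{4n-1}\right)^n\le2 .$$
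By Bayes' rule, $c(x)\le\eta$, which is coverage $\gamma$.

The distribution of $x$ does not depend on $t$, and $|\langle x,s\rangle|\le U$. Some $t$ therefore gives $D(f)\ge\pi=1/(2U+1)$. We run the test for every $t$, with estimation failure probability $\pi/100$ each, and report the planted case if any run does.

*Rectangles.* Let $J=\lceil\sqrt n\rceil$, and split the coordinates into at most $J$ blocks of length at most $J$. For each sample, choose independent uniform nonzero multipliers $w_j\in\mathbb Z_q$ and let $x^{(j)}=w_j^{-1}a^{(j)}$. Then $x$ is uniform and independent of the multipliers and of $e$. Encode $x$ with one Boolean variable for each block $j$ and each possible value $v$ of that block, indicating that $x^{(j)}=v$. This uses at most $Jq^J$ variables. Set $Y=1$ if and only if $\|b/q\|\le\rho$. In the uniform case, again $c\le1/2$.

In the planted case, let $z_j=\langle x^{(j)},s^{(j)}\rangle\bmod q$, so that $b=\sum_jw_jz_j+e$. Let $f$ be the event that every $z_j$ is zero. It has mass at least $\pi=q^{-J}$. It is the conjunction of the negations of those variables $(j,v)$ with $\langle v,s^{(j)}\rangle\not\equiv0 \pmod q$.

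On $f$ we have $b=e$, so $Y=1$. Outside $f$, some $z_j$ is nonzero. Given $x$, $e$, and the other multipliers, $b$ is then uniform over $q-1$ residues. Hence $c(x)\le(2\rho q+1)/(q-1)\le\eta$. □

## Conclusion

Requiring negative instances to appear in negative bags makes an instance concept identifiable, but we have shown that it does not help a statistical learner find that concept faster. For every class closed under pairing, classification and ranking with coverage have the same cost as learning without it, up to polynomial changes. For rectangles, any progress under coverage is progress on DNF. Under LWE assumptions, no polynomial-time algorithm of any kind learns rectangles or halfspaces under coverage.

Two questions remain open. We do not know whether the closure hypothesis of Theorem 1 can be removed. We also do not know whether its equivalence extends to arbitrary algorithms, which would seem to require sampling from a source like Equation 1 without knowing the concept.
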